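Claude

*Autonomous unpublished manuscript*

Article

# A Short Proof of the Influence Function Formulas for Density-Difference Estimators

**Abstract:** Kanamori and Sugiyama derived the influence functions of the density-difference estimators defined by the density-power score and the pseudo-spherical score. Their setting is a correctly specified smooth model, an odd power parameter and an invertible Hessian. In this paper, we prove their theorem without the implicit function theorem and without estimating equations. The density-power formula follows by completing a square. The pseudo-spherical formula is the same formula for a model rescaled to constant norm. The proof also corrects the sign of both published formulas and a positive factor in the second. The estimator is the minimizer near the true parameter, and the result covers the global minimizer whenever the latter has an influence function. The same rescaling proves their decomposition theorem for scale models.

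**Keywords:** density difference; density-power score; pseudo-spherical score; influence function; robustness

## 1. Introduction

The difference of two probability densities can be fitted directly by minimizing a score over a parametric model. The sensitivity of such an estimator to outliers is described by its influence function. The main theorem of Kanamori and Sugiyama [1, Theorem 1] gives this function for the density-power score [2] and the pseudo-spherical score [3,4]. Their robustness results for $L_1$-distance estimation with density differences rest on it.

The proof in [1] applies the implicit function theorem to the gradient of the contaminated score. It then needs one derivative computation for each score, both left to the reader. One must also check that the resulting stationary point is a minimizer.

In this paper, we replace these steps with two observations. First, on functions of equal norm, the two scores are increasing affine functions of each other. Hence, only the density-power score needs to be analyzed. Second, comparing the value of that score at a minimizer with its value at one explicit point gives both the convergence and the derivative of the minimizer. The tools are Taylor's formula and the existence of a minimum on a closed ball. The pseudo-spherical score is never differentiated, and the non-scale assumption of [1] is not needed. The formulas printed in [1] are off by nonzero scalar factors, so we prove them with the correct factors.

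Several earlier works are close to ours. Dawid, Musio and Ventura [5] obtain influence functions of score estimators from the general theory of estimating equations. They also note that the integral term of a separable score is constant on location models. Kanamori and Fujisawa [6] and Kobayashi [7] treat the two scores together, for probability densities, by placing them in larger families. The usual direct link between the scores is to minimize over a scale factor [1,8,9]. That factor depends on the data, and the resulting relation is nonlinear, whereas our factor depends only on the model. Our rescaling identity is immediate from the normalized form of the pseudo-spherical score, given for example by Eguchi [10, Section 1.4]. Completing a square to locate a minimizer is a classical device in proofs of asymptotic normality; see Pollard [11] and van der Vaart [12, proof of Theorem 5.23]. We claim neither device as new. Our contribution is to use them to make one half of the theorem a special case of the other, and to prove that other half directly. No result from these works is assumed.

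Section 2 introduces the scores, and Section 3 defines the influence function. Section 4 states the main theorem, and Section 5 treats scale models. Section 6 gives two examples, and Section 7 concludes. The proofs are in Appendices A and B.

## 2. Bregman Scores

Throughout, $\alpha$ is a positive odd integer, integrals are over $\mathbb{R}^d$, and
$$\|g\|=\Big(\int g(x)^{1+\alpha}dx\Big)^{1/(1+\alpha)}$$
is the $L_{1+\alpha}$-norm. Model functions $g$ are defined at every point and have finite norm. We write $g\neq0$ for $\|g\|>0$. The first argument $h$ of a score is a function in $L_{1+\alpha}$ plus a finite linear combination of Dirac masses $\delta_z$.

The density-power score and, for $g\ne0$, the pseudo-spherical score are
$$S^{\rm pow}(h,g)=\alpha\|g\|^{1+\alpha}-(1+\alpha)\int h\,g^\alpha dx,\tag{1}$$
$$S^{\rm ps}(h,g)=-\|g\|^{-\alpha}\int h\,g^\alpha dx.\tag{2}$$
Both are affine in $h$. For any $N>0$, substituting $Ng/\|g\|$ into (1) gives
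$$S^{\rm pow}\Big(h,\frac{Ng}{\|g\|}\Big)=\alpha N^{1+\alpha}+(1+\alpha)N^\alpha\,S^{\rm ps}(h,g).\tag{3}$$

## 3. Robustness Measure

Let $p$ and $q$ be probability densities. Let $\{f_\theta\mid\theta\in\Theta\subset\mathbb{R}^k\}$ be a model containing their difference, $f=p-q=f_{\theta^*}$. Contaminating $p$ and $q$ by outliers $z_p$ and $z_q$ in proportion $\varepsilon$ changes $f$ to
$$h_\varepsilon=(1-\varepsilon)f+\varepsilon(\delta_{z_p}-\delta_{z_q}).$$
For a score $S$, let $\theta_\varepsilon$ minimize $S(h_\varepsilon,f_\theta)$ over a small closed ball $K$ centered at $\theta^*$ and independent of $\varepsilon$. The influence function is
$$\mathrm{IF}(\theta^*;z_p,z_q)=\lim_{\varepsilon\searrow0}\frac{\theta_\varepsilon-\theta^*}{\varepsilon}.\tag{4}$$

In [1], the minimum is written over all of $\Theta$. Using $K$ loses nothing. If global minimizers tend to $\theta^*$, as they must for the limit (4) to exist, then they are minimizers over $K$ for all small $\varepsilon$. They are therefore covered by our theorem. The local definition also applies when no global minimizer exists (Example 2).

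## 4. Robustness under General Models

### 4.1. Regularity of the Model

Smoothness conditions are left implicit in [1]. We use the following.

**Assumption 1.** *The point $\theta^*$ is interior to $\Theta$, and:*

*(a) The functions $\theta\mapsto S(h_\varepsilon,f_\theta)$ are continuous on a common neighborhood of $\theta^*$, and $\theta\mapsto S(f,f_\theta)$ is twice differentiable at $\theta^*$.*

*(b) For $x=z_p$, $x=z_q$ and almost every other $x$, the function $\theta\mapsto f_\theta(x)$ is differentiable at $\theta^*$, with gradient $\dot f(x)$. The function $\theta\mapsto\int f_\theta^{1+\alpha}dx$ is differentiable at $\theta^*$, with gradient $(1+\alpha)\int f^\alpha\dot f\,dx$.*

The argument in [1] uses at least this much. Its application of the implicit function theorem uses a continuously differentiable gradient, which is stronger than (a). Its derivative computations use (b).

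### 4.2. Influence Functions

The main theorem is as follows. Appendix A contains its proof.

**Theorem 1.** *Let $\alpha$ be a positive odd integer, let $f=f_{\theta^*}$, and let $S$ be $S^{\rm pow}$ or $S^{\rm ps}$, with $f\ne0$ in the latter case. Suppose that Assumption 1 holds and that the Hessian $J$ of $\theta\mapsto S(f,f_\theta)$ at $\theta^*$ is invertible. Then, for every sufficiently small ball $K$, minimizers $\theta_\varepsilon$ exist, and the limit (4) exists for every choice of them. For the density-power score, it is*
$$\mathrm{IF}=\alpha(1+\alpha)J^{-1}\Big(f(z_p)^{\alpha-1}\dot f(z_p)-f(z_q)^{\alpha-1}\dot f(z_q)-\int f^\alpha\dot f\,dx\Big).\tag{5}$$
*For the pseudo-spherical score, it is*
$$\mathrm{IF}=\frac{\alpha}{\|f\|^{\alpha}}J^{-1}\Big(f(z_p)^{\alpha-1}\dot f(z_p)-f(z_q)^{\alpha-1}\dot f(z_q)-\big(f(z_p)^\alpha-f(z_q)^\alpha\big)\,m\Big),\tag{6}$$
*where $m=\int f^\alpha\dot f\,dx\big/\int f^{1+\alpha}dx$.*

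This is Theorem 1 of [1] with two changes. First, [1] assumes a non-scale model, that is, one with no two distinct nonzero members proportional to each other. We drop this assumption. Second, Equation (12) of [1] is $-1$ times (5), and Equation (13) of [1] is $-(1+\alpha)\|f\|^\alpha$ times (6). Example 1 shows that the printed factors are incorrect.

These factors have no effect on whether the influence function is bounded or vanishes at infinity. Suppose that the hypotheses hold for all $z_p,z_q$, and that $f$ and $f^{\alpha-1}\dot f$ vanish at infinity. As both outliers go to infinity, (6) tends to zero, which is the redescending property. In contrast, (5) tends to
$$-\alpha J^{-1}\,\nabla_\theta\|f_\theta\|^{1+\alpha}\big|_{\theta=\theta^*}.$$
Thus, remote outliers act on the density-power estimator only through the variation of the norm along the model. By (3), the pseudo-spherical score removes exactly this variation.

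## 5. Robustness under Scale Models

A scale model has the form $\mathcal M=\bigcup_{c\in\mathbb{R}}\mathcal M_c$, where $\mathcal M_c=\{cg_\eta\mid\eta\in H\}$ and every $g_\eta\neq0$. The robustness analysis of such models in [1] is based on splitting the estimation into a shape step and a scale step [1, Theorem 3]. This also follows from (3), as shown in Appendix B. No smoothness is required, and $h$ may be an empirical density difference.

**Theorem 2.** *Let $\alpha$ be a positive odd integer, and suppose that $\bar c\,g_{\bar\eta}\ne0$ minimizes $S^{\rm pow}(h,\cdot)$ over $\mathcal M$. Then, for every $c\ne0$, the function $\operatorname{sign}(\bar c)\,|c|\,g_{\bar\eta}$ minimizes $S^{\rm ps}(h,\cdot)$ over $\mathcal M_c\cup\mathcal M_{-c}$. Moreover,*
$$\bar c=\int h\,g_{\bar\eta}^\alpha\,dx\Big/\int g_{\bar\eta}^{1+\alpha}dx.$$

## 6. Examples

The following examples explain the form of Theorem 1. They are not used in the proofs.

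**Example 1** (The scalar factors). Let $d=\alpha=1$. On the four successive quarters of $[0,1)$, let $f$ take the values $1,1,-1,-1$, and let $\psi$ take the values $1,-1,1,-1$. Both vanish elsewhere. Then $f$ is the difference of the densities $1\pm f/2$ on $[0,1)$. Since $f$ and $\psi$ are orthonormal, $f_\theta=f+\theta\psi$ with $|\theta|<1$ is a non-scale model, and $\theta^*=0$. For $z_p=1/8$ and $z_q=3/8$,
$$S^{\rm pow}(h_\varepsilon,f_\theta)=1+\theta^2-2(1-\varepsilon+2\varepsilon\theta),\qquad S^{\rm ps}(h_\varepsilon,f_\theta)=-\frac{1-\varepsilon+2\varepsilon\theta}{\sqrt{1+\theta^2}}.$$
The Hessians are $J=2$ and $J=1$, respectively. For $\varepsilon<1/3$, the global minimizers are $2\varepsilon$ and $2\varepsilon/(1-\varepsilon)$. Both influence functions therefore equal $2$, in agreement with (5) and (6). The formulas printed in [1] give $-2$ and $-4$.

**Example 2** (No global minimizer). The experiments in [1] use the model $f_\theta=\phi(\cdot\,;\mu_1,\sigma_1)-\phi(\cdot\,;\mu_2,\sigma_2)$, where $\phi$ is the normal density. Let $z_p\ne z_q$, set $\mu_1=z_p$, fix $\mu_2$ and $\sigma_2$, and let $\sigma_1\to0$. Then $f_\theta(z_p)$ has order $\sigma_1^{-1}$, the norm $\|f_\theta\|$ has order $\sigma_1^{-\alpha/(1+\alpha)}$, and $f_\theta(z_q)$ stays bounded. Also, $|S^{\rm ps}(f,f_\theta)|\le\|f\|$ by Hölder's inequality. Hence, $S^{\rm ps}(h_\varepsilon,f_\theta)\to-\infty$ for every $\varepsilon>0$, and the minimizer must be understood locally.

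## 7. Conclusions

We proved the density-difference influence function theorem of [1], with corrected scalar factors, under the smoothness that the original argument uses implicitly. One comparison of score values replaces the implicit function theorem and deals with minimizers directly. One rescaling identity replaces the separate treatment of the pseudo-spherical score, and it also gives the decomposition for scale models.

## A. Proof of Theorem 1

**Density-power score.** Translate the parameter so that $\theta^*=0$. The objective $L_\varepsilon(\theta)=S^{\rm pow}(h_\varepsilon,f_\theta)$ equals $(1-\varepsilon)A(\theta)+\varepsilon B(\theta)$, where
$$A(\theta)=S^{\rm pow}(f,f_\theta),\qquad B(\theta)=\alpha\int f_\theta^{1+\alpha}dx-(1+\alpha)\big(f_\theta(z_p)^\alpha-f_\theta(z_q)^\alpha\big).$$
By Assumption 1(b), the right-hand side of (5) is $v=-J^{-1}\nabla B(0)$. We must show that $\theta_\varepsilon=\varepsilon v+o(\varepsilon)$.

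The convex function $t^{1+\alpha}$ lies above its tangents, so
$$A(\theta)-A(0)=\int\big\{f^{1+\alpha}-f_\theta^{1+\alpha}-(1+\alpha)f_\theta^\alpha(f-f_\theta)\big\}dx\ge0.$$
Hence, $\nabla A(0)=0$, and the invertible matrix $J$ is positive definite. In the norm $|\theta|=(\theta^{\top}J\theta)^{1/2}$, Taylor's formula for $A$ and $B$ gives
$$L_\varepsilon(\theta)-L_\varepsilon(0)=\tfrac12|\theta|^2-\varepsilon\,v^{\top}J\theta+o(|\theta|^2+\varepsilon^2)$$
as $(\theta,\varepsilon)\to0$. Evaluate this at $\theta=\varepsilon v+w$ and at $\theta=\varepsilon v$, and subtract. As $(w,\varepsilon)\to0$, we obtain
$$L_\varepsilon(\varepsilon v+w)-L_\varepsilon(\varepsilon v)=\tfrac12|w|^2+o(|w|^2+\varepsilon^2).\tag{7}$$

Fix $K$ so small that, for all small $\varepsilon$, the remainder in (7) is at most $\frac14(|w|^2+\varepsilon^2)$ in absolute value whenever $\varepsilon v+w\in K$. By continuity, $L_\varepsilon$ has a minimizer on $K$. Write any such minimizer as $\theta_\varepsilon=\varepsilon v+w_\varepsilon$. For small $\varepsilon$, we have $\varepsilon v\in K$, so the left-hand side of (7) is at most zero at $w=w_\varepsilon$. Thus,
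$$\tfrac12|w_\varepsilon|^2\le\tfrac14(|w_\varepsilon|^2+\varepsilon^2),$$
that is, $|w_\varepsilon|\le\varepsilon$. The remainder at $w_\varepsilon$ is therefore $o(\varepsilon^2)$, and the same comparison gives $|w_\varepsilon|=o(\varepsilon)$. This proves (5).

**Pseudo-spherical score.** Put $N=\|f\|>0$ and, for $\theta$ near $\theta^*$, put $g_\theta=Nf_\theta/\|f_\theta\|$. The gradient of $\log\|f_\theta\|$ at $\theta^*$ is $m$, so
$$g_{\theta^*}=f,\qquad \dot g=\dot f-mf,\qquad\int f^\alpha\dot g\,dx=0.\tag{8}$$
The model $g_\theta$ satisfies Assumption 1 for $S^{\rm pow}$. Indeed, (a) follows from (3), and (b) follows from (8) because $\|g_\theta\|$ is constant. By (3), $S^{\rm ps}(h_\varepsilon,f_\theta)$ and $S^{\rm pow}(h_\varepsilon,g_\theta)$ have the same minimizers on $K$, and $S^{\rm pow}(f,g_\theta)$ has the invertible Hessian $(1+\alpha)N^\alpha J$ at $\theta^*$. Formula (5), applied to $g_\theta$, now reads
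$$\mathrm{IF}=\alpha N^{-\alpha}J^{-1}\big(f(z_p)^{\alpha-1}\dot g(z_p)-f(z_q)^{\alpha-1}\dot g(z_q)\big).$$
Since $\dot g=\dot f-mf$, this is (6). ∎

## B. Proof of Theorem 2

Put $\hat f=\bar c\,g_{\bar\eta}$ and $N=\|\hat f\|$. For each nonzero $g\in\mathcal M$, the function $Ng/\|g\|$ lies in $\mathcal M$, so $S^{\rm pow}(h,\hat f)\le S^{\rm pow}(h,Ng/\|g\|)$. Applying (3) to both sides gives $S^{\rm ps}(h,\hat f)\le S^{\rm ps}(h,g)$. The function $\operatorname{sign}(\bar c)|c|g_{\bar\eta}$ is a positive multiple of $\hat f$, so it has the same pseudo-spherical score. This proves the first assertion.

The polynomial $t\mapsto S^{\rm pow}(h,tg_{\bar\eta})$ has derivative
$$\alpha(1+\alpha)\,t^{\alpha-1}\Big(t\int g_{\bar\eta}^{1+\alpha}dx-\int h\,g_{\bar\eta}^\alpha\,dx\Big).$$
This vanishes at the minimizer $t=\bar c\neq0$, which gives the second assertion. ∎
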